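# Recovering Stochastic Differential Equations From Functional Snippets With Two Visits at a Fixed Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many accelerated longitudinal studies, each subject enters at a random age and returns once, after a fixed interval. Zhou and Müller proposed to model such snippets by a stochastic differential equation with time-varying coefficients and, assuming Gaussianity, estimated the process on a grid of scheduled visits. We determine when the equation itself can be recovered. For nonlinear scalar diffusions we obtain a necessary and sufficient condition. The only possible ambiguity is the speed at which subjects move through the percentiles of the population, and it arises only where this motion is a time-changed stationary diffusion. Gaussian diffusions always have this ambiguity, and a linear equation is identified if and only if its initial distribution is not Gaussian. In any dimension, every uniformly elliptic equation with bounded smooth coefficients is identified for generic initial distributions. In the scalar case we construct explicit estimators of the drift and diffusion coefficients and show that they attain the minimax rates. The visit spacing stays fixed throughout.

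## 1 Introduction

Functional data analysis treats longitudinal measurements as partial records of independent copies of a stochastic process. How much of the process can be learned depends on the design. Functional snippets are an extreme case, since each subject is followed over only a short part of the time domain. In the smallest such design, a subject enters at a random time $T$ and is measured at $T$ and $T+\delta$, with $\delta$ fixed by the protocol.

Most work on snippets extends the covariance from a band around the diagonal, using analyticity, basis expansions, parametric correlations or conditional independence (Descary and Panaretos 2019; Delaigle et al. 2021; Lin and Wang 2022; Waghmare and Panaretos 2022). Delaigle and Hall (2016) joined fragments by Markov chains. Zhou and Müller (2023) modeled the process by a stochastic differential equation (SDE) and showed that two visits suffice to simulate a Gaussian solution in steps of length $\delta$. They avoided estimating the drift and diffusion coefficients. This leaves open whether their design determines the SDE, and with it the behavior of a subject between scheduled visits.

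Existing results on SDEs do not answer this question. Mohammadi et al. (2024) and Aue et al. (2026) estimate time-varying linear equations from sparse samples, the latter at minimax rates, but we show that no consistent estimator exists for Gaussian processes with a single spacing. The theory for a single spacing concerns autonomous equations and relies on the generator commuting with the transition operator (Hansen and Scheinkman 1995; Gobet et al. 2004; Nickl 2024; Alberti et al. 2024). This property is lost when the coefficients vary with time. Identification from marginal distributions (Guan et al. 2024; Yu and Li 2026) also assumes autonomous equations.

Our approach uses the variation in entry times. Moving the window $[t,t+\delta]$ forward removes an instant of the dynamics at $t$ and adds one at $t+\delta$. The change in the observed distribution is therefore linear in the unknown coefficients at these two times. This is a nonstationary counterpart of the commutation condition of Hansen and Scheinkman (1995). The main difficulty is to decide when the resulting equation has a unique solution.

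This paper makes four contributions. First, we characterize the scalar diffusions that are identified by two visits. Second, we show that among linear equations Gaussianity is exactly the obstruction, as it is in the errors-in-variables theorem of Reiersøl (1950). Third, we prove generic identification in every dimension. Fourth, we give explicit estimators and matching lower bounds.

Section 2 introduces the model and the basic identity, and Section 3 the estimators. The theorems are in Section 4, followed by examples in Section 5 and a discussion in Section 6. All proofs are in the Supplementary Material.

## 2 Learning Continuous-Time Dynamics From a Single Visit Spacing

### 2.1 Stochastic differential equations and their aliases

Consider
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad t\in[0,1],\qquad X_0\sim\nu, \tag{1}$$
and write $a=\sigma^2/2$. We call the model *admissible* if $b$ and $\sigma$ are infinitely differentiable on $[0,1]\times\mathbb R$, $\sigma$ is positive and bounded, and solutions do not explode from any starting point. The distribution $\nu$ is arbitrary and may be a point mass.

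Fix $\delta\in(0,1/2)$. The data are $n$ independent copies $(T_i,Y_{i1},Y_{i2})$ of $(T,X_T,X_{T+\delta})$, where $T$ is uniform on $[0,1-\delta]$ and independent of $X$.

An *alias* of $X$ is an admissible $\tilde X$ such that $(\tilde X_t,\tilde X_{t+\delta})$ and $(X_t,X_{t+\delta})$ have the same law for all $t\in[0,1-\delta]$. The term is borrowed from linear systems (Phillips 1973). We say that $X$ is *identified* if every alias has the same $a$, $b$ and $\nu$.

Aliases share all marginal distributions. By the Markov property they also share the joint law on every grid $t_0,t_0+\delta,t_0+2\delta,\dots$. Further visits at the same spacing therefore do not help with identification.

### 2.2 Formulation in terms of ranks

Subscripts $x,y,z,u,v$ denote partial derivatives, and time derivatives are written $\partial_t$. For $t>0$, let $F(t,\cdot)$ be the distribution function of $X_t$ and $\rho=F_x>0$ its density. The integrated forward equation is
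$$\partial_tF=(a\rho)_x-b\rho. \tag{2}$$
Since $F$ is determined by the data, recovering $a$ also recovers $b$.

The *rank process* $U_t=F(t,X_t)$ is the percentile of a subject at time $t$. It is the uniformized process of Bibbona et al. (2016); see also Bu et al. (2021). Define its diffusivity $A$ and its two-time copula by
$$A\{t,F(t,x)\}=a(t,x)\rho(t,x)^2,\qquad \mathcal C(r,u;t,v)=P(U_r\le u,\,U_t\le v).$$

**Lemma 1.** *For an admissible model, $U$ has generator $f\mapsto(Af_u)_u$. For $0<r<t<1$ and $u,v\in(0,1)$, the function $\mathcal C$ is smooth and*
$$\partial_r\mathcal C=-A(r,u)\,\mathcal C_{uu},\qquad \partial_t\mathcal C=A(t,v)\,\mathcal C_{vv},\qquad \mathcal C_{uu}<0,\qquad \mathcal C_{vv}<0 .$$

The data determine $C(t,u,v)=\mathcal C(t,u;t+\delta,v)$. A superscript $+$ will mark evaluation at the second visit, as in $A^+=A(t+\delta,v)$ and $F^+=F(t+\delta,y)$. Adding the two equations in Lemma 1 gives
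$$\partial_tC=-A\,C_{uu}+A^+C_{vv},\qquad 0<t<1-\delta. \tag{3}$$

## 3 Estimation

### 3.1 Recovering the coefficients

Let $H(t,x,y)=P(X_t\le x,\,X_{t+\delta}\le y)$ and set
$$\Gamma_1=\frac{H_xF_{xx}}{F_x}-H_{xx},\qquad \Gamma_2=\frac{H_yF^+_{yy}}{F^+_y}-H_{yy},\qquad \Lambda=\partial_tH-\frac{H_x\,\partial_tF}{F_x}-\frac{H_y\,\partial_tF^+}{F^+_y}.$$
By the chain rule, $\Gamma_1=-\rho^2C_{uu}>0$, $\Gamma_2=-(\rho^+)^2C_{vv}>0$ and $\Lambda=\partial_tC$. Fix $t$ and put $R=\Gamma_1/\Gamma_2$ and $S=\Lambda/\Gamma_2$. Then (3) becomes
$$S(x,y)=a(t,x)R(x,y)-a(t+\delta,y). \tag{4}$$

Choose *anchors* $x_1,x_2,y_1,y_2$, write $R_{ij}=R(x_i,y_j)$ and $S_{ij}=S(x_i,y_j)$, and let
$$\Delta=R_{11}R_{22}-R_{12}R_{21}.$$
Anchors with $\Delta\neq0$ exist unless $R$ is a function of $x$ times a function of $y$. For any such anchors, elimination in (4) gives
$$a(t,x_1)=\frac{(S_{11}-S_{21})R_{22}-(S_{12}-S_{22})R_{21}}{\Delta},\qquad a(t,x)=\frac{a(t,x_1)R_{11}+S(x,y_1)-S_{11}}{R(x,y_1)}. \tag{5}$$
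Equation (4) then gives $a(t+\delta,\cdot)$, and (2) gives
$$b=a_x+(aF_{xx}-\partial_tF)/F_x. \tag{6}$$

Assign order $2j+l+m$ to the derivative $\partial_t^j\partial_x^l\partial_y^m$. By (5), $a$ is a rational function of derivatives of $H,F,F^+$ of order at most two. Differentiating (5) in $x$ with the anchors fixed expresses $b$ in the same way, with derivatives of order at most three.

### 3.2 Estimation of the distribution functions and their derivatives

Let $s>1$ be a noninteger smoothness index. Take a smooth, compactly supported kernel $k$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor+2$. Put $\bar k(z)=\int_{-\infty}^zk$ and
$$\hat H_h(t,x,y)=\frac{1-\delta}{nh^2}\sum_{i=1}^nk\Big(\frac{t-T_i}{h^2}\Big)\,\bar k\Big(\frac{x-Y_{i1}}h\Big)\,\bar k\Big(\frac{y-Y_{i2}}h\Big).$$
Omitting the factor in $y$ defines $\hat F_h$, and omitting the factor in $x$ defines $\hat F_h^+$. Write $\varepsilon_n=(\log n)/n$.

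**Algorithm 1** (Estimating the SDE).

1. Estimate the derivatives of order at most two by those of $\hat H_h,\hat F_h,\hat F^+_h$ with $h=h_1=\varepsilon_n^{1/(2s+6)}$.
2. Estimate the derivatives of order three in the same way with $h=h_2=\varepsilon_n^{1/(2s+5)}$.
3. For each $t$, choose the anchors that maximize the estimated $|\Delta|$ on a grid of mesh $1/n$ in the range of interest $[-M,M]$.
4. Substitute into (5) and (6) to obtain $\hat\sigma^2=2\hat a$ and $\hat b$, reading a fraction with zero denominator as zero.

## 4 Theoretical Results

We begin with identification. The following condition is imposed on the true model only.

**(A1)** The model is admissible, $\sigma$ is bounded away from zero, and $b_x$ and $\sigma_x$ are bounded.

Let $I\subset(0,\delta)$ be a nonempty open interval such that no translate $I_k=I+k\delta$ contains $1$, and let $I_0,\dots,I_m$ be the translates inside $(0,1)$. We say that $X$ has a *free clock* if, for some such $I$, there are positive smooth functions $\mu,A_0,\dots,A_m$ with
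$$A(t,u)=\mu(t)A_k(u),\qquad t\in I_k,\quad 0\le k\le m, \tag{7}$$
$$A_k(u)\,C_{uu}(t,u,v)=A_{k+1}(v)\,C_{vv}(t,u,v),\qquad t\in I_k,\quad 0\le k<m. \tag{8}$$
Condition (7) says that on each $I_k$ the rank process is a stationary diffusion run at speed $\mu$. Condition (8) says that running time removed at the start of a window can be made up at its end.

**Theorem 1.** *Assume (A1).*

*(i) For every alias there is a function $c$ of time alone such that, for $0<t<1$,*
$$\tilde\sigma^2=\{1+c(t)\}\sigma^2,\qquad \tilde b=b+c(t)\,(a\rho)_x/\rho .$$
*On every interval where $c$ has no zero, $A$ is a function of $t$ times a function of $u$.*

*(ii) The process $X$ is identified if and only if it has no free clock.*

In particular, suppose that $\partial_t\partial_u\log A(t,\cdot)\not\equiv0$ for a dense set of times in one window of length $\delta$. Then the SDE is identified on all of $[0,1]$.

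For linear equations the criterion takes a simple form. We count point masses as Gaussian.

**Corollary 1.** *Let $b(t,x)=\theta_0(t)+\theta_1(t)x$ and $\sigma(t,x)=\sigma(t)>0$ be smooth. Then $X$ is identified if and only if $\nu$ is not Gaussian. In that case anchors with $\Delta\ne0$ exist for every $t\in(0,1-\delta)$.*

Next let $X_t\in\mathbb R^d$ and $a=\sigma\sigma^{\mathrm T}/2$. The definitions of Section 2.1 carry over, with $a$ bounded and positive definite.

**(A2)** The matrix $a$ is uniformly positive definite. Either $a$, $b$ and all their derivatives are bounded, or $a$ is free of $x$ and $b$ is affine in $x$, with smooth dependence on $t$.

**Theorem 2.** *Let $d\ge1$ and fix $a,b$ satisfying (A2). The set of $\nu$ for which $X$ is identified contains a countable intersection of open dense sets of probability measures, both in total variation and in the weak topology.*

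Yu and Li (2026) proved a statement of this form for autonomous equations observed through their marginals, and our proof shares their use of determinants that are polynomial in $\nu$. They combine information from different times about the same coefficients. Here each instant has its own coefficients, and the main step is to show that the transition density confines them, locally, to a finite-dimensional space.

We return to $d=1$ for rates. Let $\beta=b-a_x$, so that the generator is $(af_x)_x+\beta f_x$. Let $\|\cdot\|_s$ be the parabolic Hölder norm, of smoothness $s$ in space and $s/2$ in time (Ladyzhenskaya et al. 1968). Fix $\mathcal J=[t_*,t^*]\subset(0,1-\delta)$ with $t_*<t^*$, and constants $M,K$. Let $\mathcal M$ be the class of admissible models that satisfy the following conditions.

**(B1)** On $[t_*/2,1]\times[-M-1,M+1]$, one has $\|a\|_s+\|\beta\|_s\le K$, $a\ge1/K$ and $\rho\ge1/K$.

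**(B2)** For every $t\in\mathcal J$, one has $\Gamma_1,\Gamma_2\ge1/K$ on $[-M,M]^2$, and $|\Delta|\ge1/K$ for some anchors in $[-M,M]$.

Every admissible model with $\Delta\not\equiv0$ at each $t\in\mathcal J$ belongs to such a class, by compactness. Write $\|\cdot\|_\infty$ for the supremum over $\mathcal J\times[-M,M]$.

**Theorem 3.** *(i) Uniformly over $\mathcal M$, the estimators of Algorithm 1 satisfy*
$$\|\hat\sigma^2-\sigma^2\|_\infty=O_p\big(\varepsilon_n^{s/(2s+6)}\big),\qquad \|\hat b-b\|_\infty=O_p\big(\varepsilon_n^{(s-1)/(2s+5)}\big).$$

*(ii) If $M$ and then $K$ are large enough, there is $c_0>0$ such that, for all large $n$,*
$$\inf_{\check\sigma}\sup_{\mathcal M}P\big(\|\check\sigma^2-\sigma^2\|_\infty\ge c_0\varepsilon_n^{s/(2s+6)}\big)\ge\tfrac12,\qquad \inf_{\check b}\sup_{\mathcal M}P\big(\|\check b-b\|_\infty\ge c_0\varepsilon_n^{(s-1)/(2s+5)}\big)\ge\tfrac12,$$
*where the infima are over all estimators.*

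The fitted equation recovers individual sample paths in continuous time.

**Corollary 2.** *Fix a model in $\mathcal M$. Let $\hat X$ and $X$ solve the fitted and the true SDE from a common value in $(-M,M)$ at time $t_*$, driven by the same Brownian motion, independent of the data. Let $\tau$ be the first time either leaves $[-M,M]$, capped at $t^*$. Then*
$$\Big\{E\Big(\sup_{t_*\le t\le\tau}|\hat X_t-X_t|^2\,\Big|\,\text{data}\Big)\Big\}^{1/2}=O_p\big(\varepsilon_n^{(s-1)/(2s+5)}\big).$$

## 5 Examples

### 5.1 Brownian motion

Let $g$ be smooth and $\delta$-periodic with $1+tg'(t)>0$ on $[0,1]$. The solution of
$$d\tilde X_t=-\tfrac12g'(t)\tilde X_t\,dt+\{1+tg'(t)\}^{1/2}dB_t,\qquad \tilde X_0=0,$$
is centered Gaussian with covariance $r\exp[\{g(r)-g(t)\}/2]$ for $r\le t$. It is therefore an alias of standard Brownian motion. Its diffusion coefficient can be made arbitrarily large at any given positive time.

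If Brownian motion starts instead from $\pm1$ with equal probabilities, Corollary 1 shows that it has no other alias, linear or nonlinear. The same dichotomy holds for the Ho–Lee and Ornstein–Uhlenbeck models used by Zhou and Müller (2023). Their estimation of grid values is not affected, because aliases agree on the grid.

### 5.2 Transformed stationary diffusions

Suppose that (A1) holds and $X_t=\phi(t,Z_{\tau(t)})$, where $Z$ is a stationary diffusion and $\tau$ and $\phi(t,\cdot)$ are increasing smooth changes of variable. Then $A(t,u)=\mu(t)A_0(u)$ with $\mu=\tau'$. The copula $\mathcal C$ depends on $(r,t)$ only through $\int_r^t\mu$, so Lemma 1 gives (8) with every $A_k=A_0$. These processes are not identified.

## 6 Discussion

Two visits at one spacing determine a nonlinear, time-varying scalar SDE unless the process has a free clock. The exceptional class contains the Gaussian and the stationary diffusions, which are the usual working models for snippets and for low-frequency data. A study of a nearly Gaussian process should therefore vary its visit spacing if the coefficients are of interest. The estimated $\Delta$ offers a diagnostic for this situation.

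The results assume a Markov process observed without error. The rates are proved only for $d=1$ and under (B2). We have not shown that every identified model has $\Delta\not\equiv0$, nor found the sharp dependence of the risk on small $\Delta$. For $d\ge2$ we do not classify the exceptional models. Finite sample performance has not been studied here.

---

# SUPPLEMENTARY MATERIAL

## S.1 Facts About Diffusion Processes

We write $\lesssim$ for an inequality up to a constant. An admissible model has a positive transition density $p(r,x;t,y)$, which is smooth for $r<t$ and satisfies both Kolmogorov equations. We also use the following results.

**(D1) Interior regularity** (Ladyzhenskaya et al. 1968, Chapters III and IV). Weak solutions of a parabolic equation with smooth coefficients are smooth. Suppose that $\pm\partial_tw=aw_{xx}+fw_x$ on a rectangle, with $a\ge1/K$ and $\|a\|_s+\|f\|_s\le K$. On any strictly smaller rectangle, $\|w\|_{s+2}\lesssim\sup|w|$, with a constant depending only on $s$, $K$ and the rectangles.

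If a bounded function solves one such equation in $(r,x)$ and another in $(t,y)$, its derivatives and difference quotients in the first pair still solve the second equation. Applying the estimate twice therefore controls the mixed derivatives as well.

**(D2) Total positivity** (Karlin and McGregor 1959). Let $Z$ be an admissible scalar diffusion and $\psi$ a bounded continuous function. Let $q(x,y)$ be the density of $E[\exp\{\int_r^t\psi(\tau,Z_\tau)d\tau\};\,Z_t\in dy\mid Z_r=x]$. For $x_0<x_1$, the function
$$q(x_0,y_0)q(x_1,y_1)-q(x_0,y_1)q(x_1,y_0),\qquad y_0<y_1,$$
is the correspondingly weighted density of the endpoints of two independent copies that start at $x_0,x_1$ and do not meet. The usual proof exchanges the paths at their first meeting. It applies here because the exchange preserves the product of the weights.

**(D3) Gaussian bounds** (Menozzi et al. 2021, Theorem 1.2). Suppose that $\sigma$ is bounded above and away from zero and is Lipschitz in $x$, and that the drift is the sum of a Lipschitz and a bounded function, uniformly in time. For fixed $r<t$ there is then $c_1$ with $e^{-c_1(1+x^2+y^2)}\le p(r,x;t,y)\le c_1$.

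**(D4) Gradient bounds** (Friedman 1964, Chapter 1, Section 6). Suppose that the generator is $(af_x)_x$, that $a$ and $a_x$ are bounded and uniformly Hölder, and that $a\ge1/2$. For $\lambda<1/\sup a$ and $j=0,1$,
$$|\partial_y^jp(r,x;t,y)|\lesssim(t-r)^{-(1+j)/2}\exp\{-\lambda(y-x)^2/(4(t-r))\}.$$
The constant depends only on $\lambda$ and the bounds on the coefficients.

**(D5) Backward uniqueness** (Lions and Malgrange 1960). Consider a uniformly parabolic equation on $\mathbb R^d$ whose coefficients are bounded with all their derivatives. A solution in $H^1(r,t;L^2)\cap L^2(r,t;H^2)$ that vanishes at its final time vanishes identically.

## S.2 Auxiliary Results

Fix $t\in(0,1-\delta)$ and let $q(x,y)=-\partial_xP(X_{t+\delta}\le y\mid X_t=x)$. This is the dual kernel in the sense of Siegmund (1976). It is smooth and positive by Lemma 1, which is proved independently in Section S.3.1.

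**Lemma S1.** *Under (A1), $\kappa=\partial_x\partial_y\log q$ is nonnegative, has positive integral over every open rectangle, and satisfies $\int_{[-N,N]^2}\kappa\lesssim N^2$ for $N\ge1$.*

*Proof.* The derivative of $X_{t+\delta}$ with respect to its starting value $x$ is
$$\exp\Big(\int_t^{t+\delta}b_x\,d\tau\Big)\exp\Big(\int_t^{t+\delta}\sigma_x\,dB-\tfrac12\int_t^{t+\delta}\sigma_x^2\,d\tau\Big).$$
For smooth $f$ with $f'$ compactly supported, Girsanov's theorem therefore gives
$$\int f'(y)q(x,y)\,dy=\partial_xE\{f(X_{t+\delta})\mid X_t=x\}=E\Big\{f'(Z_{t+\delta})\,e^{\int_t^{t+\delta}b_x(\tau,Z_\tau)d\tau}\,\Big|\,Z_t=x\Big\},$$
where $Z$ has drift $b+\sigma\sigma_x$ and diffusion coefficient $\sigma$. Thus $q$ is a kernel as in (D2).

Now
$$\int_{x_0}^{x_1}\!\!\int_{y_0}^{y_1}\kappa=\log\frac{q(x_0,y_0)q(x_1,y_1)}{q(x_0,y_1)q(x_1,y_0)},$$
so $\kappa\ge0$. By the support theorem, two copies of $Z$ have positive probability of avoiding each other and ending in any two given ordered intervals. This gives the second claim. Since $b_x$ is bounded, (D3) gives $|\log q|\lesssim1+x^2+y^2$, and the third claim follows. ∎

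The next lemma is the key to Theorem 1. Its proof is a length–area argument of the kind used in Liouville theorems.

**Lemma S2.** *Let $\kappa$ be smooth with the three properties in Lemma S1. Let $a_i,w_i$, $i=1,2$, be smooth, positive and bounded on $\mathbb R$, and put $\xi_i=a_i(\log w_i)'$. If*
$$\partial_x\{\xi_1(x)\kappa\}+\partial_y\{\xi_2(y)\kappa\}=0,$$
*then $w_1$ and $w_2$ are constant.*

*Proof.* The field $(\xi_1\kappa,\xi_2\kappa)$ has zero outward flux through every rectangle. In the directions $x\to\pm\infty$ and $y\to\pm\infty$, call $\pm\xi_1$ and $\pm\xi_2$ the outward velocities.

A direction is of the *first kind* if its outward velocity is nonpositive at arbitrarily distant points, and of the *second kind* otherwise. In a direction of the second kind, $\log w_i$ eventually increases outward and is bounded above. The outward velocity is then positive and integrable near that end.

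Suppose that $\xi_1>0$ on an open interval. Choose $x_0$ in it and $N_0>|x_0|$ such that
$$\iota=\xi_1(x_0)\int_{-N_0}^{N_0}\kappa(x_0,y)\,dy>0 .$$
We build a rectangle with its left side at $x_0$ and its other three sides beyond $\pm N_0$. The outward flux through the left side is at most $-\iota$.

Fix each side of the first kind at a point where the outward velocity is nonpositive. Its flux is nonpositive, whatever its length. Let $N$ exceed $N_0$ and the distances of these sides from the origin.

Suppose that the right side is of the second kind, and put $k_N(x)=\int_{-2N}^{2N}\kappa(x,y)\,dy$. By the Cauchy–Schwarz inequality,
$$\int_N^{2N}(\xi_1k_N)^{1/2}\,dx\le\Big(\int_N^\infty\xi_1\Big)^{1/2}\Big(\int_{[-2N,2N]^2}\kappa\Big)^{1/2}=o(N).$$
We can therefore place this side at some $x_N\in[N,2N]$ with $\xi_1(x_N)k_N(x_N)=o(1)$. Place any other side of the second kind in the same way.

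The rectangle lies in $[-2N,2N]^2$, so its total outward flux is at most $-\iota+o(1)$. This is a contradiction for large $N$. Reflecting both coordinates excludes $\xi_1<0$, and exchanging them gives $\xi_2=0$. ∎

**Lemma S3.** *Assume (A2) and let $r<t$. No nonzero finitely supported distribution on $\mathbb R^d$ annihilates $p(r,\cdot\,;t,y)$ for all $y$, and none annihilates $p(r,x;t,\cdot)$ for all $x$.*

*Proof.* Let $\zeta$ be such a distribution. In the affine case, $p=f(x)g(y)\exp(x^{\mathrm T}Qy)$ with $f,g>0$ and $Q$ invertible. Applying $\zeta$ in either variable gives a positive function times a nonzero exponential polynomial.

In the bounded case, $w(\tau,y)=\langle\zeta,p(r,\cdot\,;\tau,y)\rangle$ solves the forward equation. For $\tau>r$, all its derivatives have Gaussian decay (Friedman 1964, Chapter 9), and $w(\tau,\cdot)\to\zeta$ in the sense of distributions as $\tau\downarrow r$. If $w(t,\cdot)=0$, then (D5) gives $w=0$ on $(r,t]$, so $\zeta=0$. The backward equation, with time reversed, gives the other assertion. ∎

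## S.3 Proofs

### S.3.1 Proof of Lemma 1

Let $f$ be smooth with $f'$ compactly supported. Itô's formula gives $\frac d{dt}\int f\rho=\int(af''+bf')\rho$, which is the weak form of (2). Hence $F$ is smooth for $0<t<1$. Applying Itô's formula to $F(t,X_t)$ and using (2),
$$dU_t=\{(a\rho)_x+a\rho_x\}\,dt+\sigma\rho\,dB_t=A_u\,dt+(2A)^{1/2}dB_t .$$

Now let $f'$ have compact support in $(0,1)$. Then $f(U_t)-\int^t(Af')_u\,d\tau$ is a martingale. Multiplying by $1(U_r\le u)$ and taking expectations gives
$$\partial_t\int f\,\mathcal C_v\,dv=\int(Af')_v\,\mathcal C_v\,dv.$$
After integration by parts, this is the weak form of $\partial_t\mathcal C=A\,\mathcal C_{vv}$.

The function $\mathcal C_u=P(U_t\le v\mid U_r=u)$ is a bounded smooth solution of the backward equation, so along $U_r$ it is a martingale. The product rule gives
$$\partial_r\int f\,\mathcal C_u\,du=\int\{(Af')_u\,\mathcal C_u+2Af'\,\mathcal C_{uu}\}\,du=\int Af'\,\mathcal C_{uu}\,du .$$
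The left side equals $-\int f'\,\partial_r\mathcal C\,du$, which proves the other equation. Joint smoothness follows from (D1).

By (D2), the density $\mathcal C_{uv}$ is totally positive of order two. Hence $\mathcal C$ is concave in $u$ and in $v$ (Nelsen 2006, Section 5.2).

For fixed $(r,u)$, the function $g=-A\,\mathcal C_{vv}=-\partial_t\mathcal C$ is thus nonnegative, and it solves $\partial_tg=Ag_{vv}+(\partial_tA/A)g$. If $g(t_0,v_0)=0$, the strong maximum principle gives $g=0$ for $r<t\le t_0$. Then $\mathcal C=uv$ for these $t$, which contradicts $\mathcal C\to\min(u,v)$ as $t\downarrow r$. So $\mathcal C_{vv}<0$. The same argument in $(r,u)$, with time reversed, gives $\mathcal C_{uu}<0$. ∎

### S.3.2 Proof of Theorem 1

*Step 1: the difference has constant sign.* Let $\tilde X$ be an alias and put $D=\tilde A-A$. Both models have the same $F$ and $C$, so (3) gives
$$G:=D\,C_{uu}=D^+C_{vv},\qquad 0<t<1-\delta. \tag{S1}$$
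By Lemma 1, $D(t,u)$ and $D(t+\delta,v)$ have the same sign for all $u$ and $v$.

Since $\delta<1/2$, every time in $(0,1)$ is an endpoint of such a window. Hence $D(t,\cdot)$ vanishes either everywhere or nowhere. The set $\mathcal O$ of times at which it vanishes nowhere is open, and for $0<t<1-\delta$ one has $t\in\mathcal O$ if and only if $t+\delta\in\mathcal O$.

*Step 2: a first-order equation.* Let $t\in\mathcal O\cap(0,1-\delta)$ and put $V=A/D$. By (3), $\partial_tC=(V^+-V)G$. Differentiating the two expressions for $G$ in time,
$$\frac{\partial_tD}{D}G+D\{(V^+-V)G\}_{uu}=\frac{\partial_tD^+}{D^+}G+D^+\{(V^+-V)G\}_{vv}.$$
The terms with second derivatives of $G$ cancel, because $DG_{uu}=DD^+C_{uuvv}=D^+G_{vv}$. Dividing by $G$ and writing $\ell=\log|G|$, we obtain
$$-2DV_u\,\ell_u-2D^+V^+_v\,\ell_v=\Big(\frac{\partial_tD^+}{D^+}+D^+V^+_{vv}\Big)-\Big(\frac{\partial_tD}{D}-DV_{uu}\Big). \tag{S2}$$

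*Step 3: proof of (i).* Change variables to $(x,y)$ at this fixed $t$. Let $a_1,w_1$ be the functions $a$ and $|D|/A=|\tilde\sigma^2/\sigma^2-1|$ at time $t$, and let $a_2,w_2$ be the same functions at time $t+\delta$. All four are positive and bounded.

With $\xi_i=a_i(\log w_i)'$, the left side of (S2) is $2\xi_1\ell_x+2\xi_2\ell_y$. The right side is a function of $y$ minus a function of $x$. Moreover $|G|=|D|\,q/\rho$, so $\ell_{xy}=\kappa$. Applying $\partial_x\partial_y$ to (S2) gives
$$\partial_x(\xi_1\kappa)+\partial_y(\xi_2\kappa)=0 .$$

By Lemmas S1 and S2, $w_1$ and $w_2$ are constant. Thus $D=c(t)A$ on $\mathcal O$, and the same holds off $\mathcal O$ with $c=0$. This is the formula for $\tilde\sigma^2$, and the formula for $\tilde b$ follows from (2).

Since $V$ is free of the space variable, (S2) reduces to
$$\partial_t\log|D(t,u)|=\partial_t\log|D(t+\delta,v)|\qquad\text{for all }u,v. \tag{S3}$$
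Both sides therefore depend on $t$ alone. On each component of $\mathcal O$, it follows that $D$, and hence $A=D/c$, is a function of $t$ times a function of $u$.

*Step 4: a process that is not identified has a free clock.* If $\mathcal O$ is empty, then $\tilde a=a$ and $\tilde b=b$. Otherwise $\mathcal O$ meets $(0,\delta)$, and we choose an open interval $I\subset\mathcal O\cap(0,\delta)$ whose translates avoid $1$. By Step 1, $I_0,\dots,I_m\subset\mathcal O$.

Fix $t_0\in I$ and put $A_k=|D(t_0+k\delta,\cdot)|$. By (S3),
$$|D(t+k\delta,u)|=\lambda(t)A_k(u),\qquad t\in I,$$
with one positive function $\lambda$ for all $k$. Then $A=D/c$ gives (7), and (S1) gives (8).

*Step 5: a free clock produces an alias.* Shrink $I$ so that (7) and (8) hold on the closures of the $I_k$, and so that these closures are disjoint subsets of $(0,1)$.

The diffusion with generator $(A_kf_u)_u$ has Lebesgue speed measure, so its semigroup on $L^2(0,1)$ is self-adjoint (Itô and McKean 1965, Section 4.11). Write it as $e^{-\theta\mathcal G_k}$. Each of these operators is injective with dense range, and the semigroup is differentiable in norm for $\theta>0$.

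Fix $k<m$, and let $Q$ be the transition operator of $U$ from $\sup I_k$ to $\inf I_{k+1}$. Define
$$\Xi(\theta,\theta')=e^{-\theta\mathcal G_k}\,Q\,e^{-\theta'\mathcal G_{k+1}},\qquad W=(\partial_\theta-\partial_{\theta'})\Xi,\qquad\theta,\theta'>0 .$$
By (7), for $r\in I_k$ and $t\in I_{k+1}$,
$$\mathcal C(r,u;t,v)=\big\langle1_{[0,u]},\,\Xi(\theta,\theta')1_{[0,v]}\big\rangle,\qquad\theta=\int_r^{\sup I_k}\mu,\quad\theta'=\int_{\inf I_{k+1}}^t\mu .$$
Lemma 1 gives $\langle1_{[0,u]},W1_{[0,v]}\rangle=A_k\mathcal C_{uu}-A_{k+1}\mathcal C_{vv}$. By (8), $W$ therefore vanishes at some $(\theta,\theta')$.

For $\eta,\eta'\ge0$,
$$W(\theta+\eta,\theta'+\eta')=e^{-\eta\mathcal G_k}\,W(\theta,\theta')\,e^{-\eta'\mathcal G_{k+1}}.$$
So $W$ vanishes at all larger arguments. By injectivity and density of the ranges, it vanishes everywhere. Hence $\Xi$ depends only on $\theta+\theta'$.

Take a nonzero $g\in C_c^\infty(I)$ with small $C^1$ norm. Define $\tau(t)$ on $I_k$ by $\int_t^{\tau(t)}\mu=g(t-k\delta)$, and set $\tau(t)=t$ elsewhere. This is a smooth increasing diffeomorphism of $[0,1]$ that preserves each $I_k$. Define $\tilde X$ by $\tilde X_0=X_0$ and $F(t,\tilde X_t)=U_{\tau(t)}$.

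This process is a smooth change of variables of $X$, has the same marginals, and does not explode. On $I_k$ its rank diffusivity is $\{\mu(t)+g'(t-k\delta)\}A_k(u)$. Thus $\tilde\sigma^2=\{1+g'(t-k\delta)/\mu(t)\}\sigma^2$ there, so $\tilde X$ is admissible and $\tilde\sigma\ne\sigma$.

Consider a window $[t,t+\delta]\subset[0,1]$. If $t\in I_k$, then $k<m$, and the time change decreases $\theta$ and increases $\theta'$ by the same amount $g(t-k\delta)$. If $t$ lies in no $I_k$, neither endpoint moves. In both cases the copula is unchanged, so $\tilde X$ is an alias. ∎

### S.3.3 Proof of Corollary 1

Condition (A1) holds. If $\nu$ is Gaussian, then
$$A(t,u)=a(t)\,\varphi\{\Phi^{-1}(u)\}^2/\mathrm{Var}(X_t),$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This is a product on all of $(0,1)$. As in Section 5.2, there is a free clock.

For the converse, suppose that $R$ factorizes at some $t\in(0,1-\delta)$. We show that $\nu$ is Gaussian.

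The transition density over this window is $p(x,y)=f(x)g(y)e^{\gamma xy}$, with $\gamma>0$ and $\log f$ quadratic. The conditional mean is affine in $x$ and the conditional variance is constant, so $\Gamma_1=\rho q$ is a constant times $\rho(x)p(x,y)$.

Put $\pi=\rho f$ and $m(y)=E(X_t\mid X_{t+\delta}=y)$. The conditional density of $X_t$ is proportional to $e^{\gamma xy}\pi(x)$. Hence $\Gamma_2=-\rho^+\partial_yP(X_t\le x\mid X_{t+\delta}=y)$ is a positive function of $y$ times the integral below. Factorization of $R$ means that
$$\int_{-\infty}^x\{m(y)-z\}e^{\gamma zy}\pi(z)\,dz=e^{\gamma xy}f_1(x)g_1(y)$$
for positive smooth $f_1,g_1$. Differentiating in $x$,
$$\frac{m(y)-x}{g_1(y)}=\frac{f_1'(x)}{\pi(x)}+\gamma y\,\frac{f_1(x)}{\pi(x)} .$$

Taking two values of $y$ shows that $f_1/\pi$ and $f_1'/\pi$ are affine. The first is positive on $\mathbb R$, so it is constant. Then $\pi'/\pi$ is affine, and $X_t$ is Gaussian. Since $X_t$ is a nonzero multiple of $X_0$ plus an independent Gaussian variable, dividing characteristic functions shows that $\nu$ is Gaussian.

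If $\nu$ is not Gaussian, anchors with $\Delta\ne0$ therefore exist at every $t\in(0,1-\delta)$. Equations (4)–(6) then determine $a$ and $b$ on $(0,1)$, and on $[0,1]$ by continuity. ∎

### S.3.4 Proof of Theorem 2

Let $L_t$ be the generator, and write $p_t(x,y)=p(t,x;t+\delta,y)$. The Kolmogorov equations give
$$\partial_tp_t=-L_{t,x}\,p_t+L^*_{t+\delta,y}\,p_t,\qquad\partial_t\rho=L_t^*\rho,$$
where $*$ denotes the formal adjoint and the second subscript names the variable acted on. An alias has the same $p_t$ and $\rho$. Hence $\mathcal D_t=\tilde L_t-L_t$ satisfies, for $0<t<1-\delta$,
$$\mathcal D_{t,x}\,p_t=\mathcal D^*_{t+\delta,y}\,p_t,\qquad\mathcal D_t^*\rho(t,\cdot)=0. \tag{S4}$$

*Step 1: a finite-dimensional space.* Fix $t\in(0,\delta)$ and an open ball $O$. Let $\mathcal S$ be the space of differential operators $\mathcal D$ on $\mathbb R^d$, of order at most two and with smooth coefficients, such that $\mathcal D_xp_t=\mathcal E_yp_t$ for some operator $\mathcal E$ of the same kind. This space does not depend on $\nu$.

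By Lemma S3, for each $x$ the functions $y\mapsto\partial_x^\gamma p_t(x,y)$, $|\gamma|\le2$, are linearly independent. By continuity and compactness, there is one finite set $\mathcal Y$ on which they are independent for every $x\in\bar O$.

The coefficients of $\mathcal D$ on $O$ are therefore determined linearly by the finitely many values of the coefficients of $\mathcal E$ on $\mathcal Y$. So the restrictions to $O$ of the elements of $\mathcal S$ form a space of finite dimension $N$. Let $\mathcal D^{(1)},\dots,\mathcal D^{(N)}$ be a basis.

*Step 2: a nonzero determinant.* There are distinct $z_1,\dots,z_N\in O$ and polynomials $f_1,\dots,f_N$ of degree at most two such that the functionals $\mathcal D\mapsto\mathcal D^*f_i(z_i)$ are independent. To see this, suppose that fewer than $N$ have been chosen. Some nonzero $\mathcal D$ is annihilated by all of them. A coefficient of $\mathcal D^*$ is nonzero on an open set, where we choose a new point and a polynomial with $\mathcal D^*f(z)\neq0$.

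Put $\rho_\nu=\int p(0,x;t,\cdot)\,\nu(dx)$ and
$$\Pi(\nu)=\det\big[\mathcal D^{(j)*}\rho_\nu(z_i)\big]_{i,j\le N},$$
with $\Pi=1$ if $N=0$. This is a homogeneous polynomial in finitely many integrals of bounded continuous functions against $\nu$.

By Lemma S3, the functions $x\mapsto\partial_y^\gamma p(0,x;t,z_i)$, for $|\gamma|\le2$ and $i\le N$, are independent. Hence some finitely supported signed measure $\nu$ makes $\rho_\nu$ agree with $f_i$ to second order at each $z_i$, and then $\Pi(\nu)\ne0$. A nonzero polynomial in the weights is nonzero at some positive weights. By homogeneity, $\Pi(\nu_*)\ne0$ for a probability measure $\nu_*$.

On the segment from any $\nu$ to $\nu_*$, the function $\Pi$ is a nonzero polynomial in one variable. So $\{\Pi\ne0\}$ is open and dense in both topologies.

*Step 3: identification.* Intersect these sets over rational $t\in(0,\delta)$ and centered balls of integer radius. For $\nu$ in the intersection, (S4) gives $\mathcal D_t=0$ for all such $t$, and hence on $[0,\delta]$ by continuity. If $\mathcal D_t=0$ and $0<t<1-\delta$, then (S4) and Lemma S3 give $\mathcal D_{t+\delta}=0$. Induction and continuity complete the proof. ∎

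### S.3.5 Proof of Theorem 3

**Upper bounds.** By (2), $\partial_tF=aF_{xx}-\beta F_x$. So (D1) bounds $\|F\|_{s+2}$ on interior rectangles, uniformly over $\mathcal M$. With (B1), it also bounds $\|\rho_x/\rho\|_s$.

Let $\mathcal H(r,x;t,y)=P(X_r\le x,X_t\le y)$. Lemma 1 and the chain rule give
$$\partial_t\mathcal H=a\mathcal H_{yy}-\beta\mathcal H_y,\qquad\partial_r\mathcal H=-a\mathcal H_{xx}+(2a\rho_x/\rho-\beta)\mathcal H_x,$$
with coefficients evaluated at $(t,y)$ and $(r,x)$, respectively. Since $0\le\mathcal H\le1$, (D1) bounds the parabolic $(s+2)$-Hölder norm of $H$ on a fixed neighborhood of $\mathcal J\times[-M,M]^2$, uniformly over $\mathcal M$.

Consider a derivative of order $j\le3$. The expectation of its estimator is its convolution with the product kernel at scales $(h^2,h,h)$. Taylor expansion in one variable at a time bounds the bias by $O(h^{s+2-j})$.

The estimator is an average of terms bounded by $O(h^{-2-j})$. Each term is nonzero with probability $O(h^2)$, and with probability $O(h^3)$ if a space derivative is taken. A derivative of order three always includes a space derivative. The variance of a term is therefore $O(h^{-6})$ for $j\le2$ and $O(h^{-7})$ for $j=3$.

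The estimators have Lipschitz constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size thus gives, with probability tending to one uniformly over $\mathcal M$, uniform errors of order
$$h_1^s+(\varepsilon_nh_1^{-6})^{1/2}\asymp h_1^s\quad(j\le2),\qquad h_2^{s-1}+(\varepsilon_nh_2^{-7})^{1/2}\asymp h_2^{s-1}\quad(j=3).$$
The remaining Bernstein terms $\varepsilon_nh^{-2-j}$ are smaller.

On this event, for large $n$, the selected anchors have $|\Delta|\ge1/(2K)$ at every $t\in\mathcal J$. Formulas (5) and (6) are exact for these anchors, and all their denominators are bounded away from zero. The errors in $\hat a$ and $\hat b$ are therefore $O(h_1^s)$ and $O(h_1^s+h_2^{s-1})$. Since $h_1^s\le h_2^{s-1}$, part (i) follows.

**Lower bounds.** We use Theorem 2.5 of Tsybakov (2009). Suppose that a base model and $N\to\infty$ alternatives are pairwise at distance at least $2\varpi$, and that each alternative has Kullback–Leibler divergence at most $(\log N)/16$ from the base. Then, eventually, every estimator errs by at least $\varpi$ with probability at least $1/2$ under one of these models.

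The base model has $a=1$, $\beta=0$ and $X_0=\pm1$ with equal probabilities. By Corollary 1 and compactness, it satisfies (B1) and (B2) with strict inequalities for large $M$ and $K$.

Take a nonzero $\psi\in C_c^\infty(0,1)$ and $N\asymp h^{-2}$ disjoint intervals $J_j=[t_j,t_j+h^2]\subset\mathcal J$. The alternatives keep $\nu$ and $\beta=0$ and have $a=1+\eta_j$, where
$$\eta_j=\epsilon h^s\psi'\Big(\frac{t-t_j}{h^2}\Big)\quad\text{for }\sigma^2,\qquad\qquad\eta_j=\epsilon h^s\psi\Big(\frac{t-t_j}{h^2}\Big)\psi\Big(\frac xh\Big)\quad\text{for }b .$$
The first family is separated by a multiple of $\epsilon h^s$ in $\sigma^2$. The second is separated by a multiple of $\epsilon h^{s-1}$ in $b=\partial_x\eta_j$.

In both families $\|\eta_j\|_s\lesssim\epsilon$, and $\eta_j$ and $\partial_x\eta_j$ tend to zero uniformly as $h\to0$. Along any sequence of alternatives, $F$ and $H$ therefore converge pointwise to those of the base. By the Hölder bounds above and the Arzelà–Ascoli theorem, applied first to $F$ and then to $H$, their derivatives of order at most two converge uniformly. All alternatives thus lie in $\mathcal M$ for small $\epsilon$ and $h$.

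To bound the divergences, we also reveal $X_0$ for each subject. This can only increase them.

*The first family.* Given $X_0$, the variables $X_t-X_0$ and $X_{t+\delta}-X_t$ are independent centered Gaussians. Since $\int_0^t\eta_j=\epsilon h^{s+2}\psi\{(t-t_j)/h^2\}$, their variances differ from those of the base only if $t$ or $t+\delta$ lies in $J_j$. The relative difference is then $O(\epsilon h^{s+2})$.

The divergence for the whole sample is therefore $O(n\epsilon^2h^{2s+6})$. With $h=h_1$ and small $\epsilon$, it is below $(\log N)/16$.

*The second family.* Let $p$ and $\tilde p$ be the transition densities of the base and of alternative $j$, and put
$$\chi(r,t)=\iint\frac{(\tilde p-p)^2}{p}(r,x;t,y)\,dy\;\tilde P(X_r\in dx).$$
By the chain rule for divergences, a subject who enters at time $t$ contributes at most $\chi(0,t)+\chi(t,t+\delta)$. As $\chi(0,t)=0$ for $t\le t_*$, we need only consider $t-r\ge\min(t_*,\delta)$.

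Differentiating $\int\tilde p(r,x;\tau,z)\,p(\tau,z;t,y)\,dz$ in $\tau$ gives Duhamel's formula
$$(\tilde p-p)(r,x;t,y)=-\int_r^t\!\!\int\eta_j(\tau,z)\,\tilde p_z(r,x;\tau,z)\,p_z(\tau,z;t,y)\,dz\,d\tau .$$
Put $\theta=\tau-r$ and $\theta'=t-\tau$. Apply (D4) with $\lambda=3/4$, together with
$$\frac{(y-x)^2}{t-r}\le\frac{(z-x)^2}{\theta}+\frac{(y-z)^2}{\theta'}.$$
This yields
$$\frac{\tilde p_z(r,x;\tau,z)^2\,p_z(\tau,z;t,y)^2}{p(r,x;t,y)}\lesssim(\theta\theta')^{-2}\exp\Big\{-\frac{(z-x)^2}{8\theta}-\frac{(y-z)^2}{8\theta'}\Big\}.$$

For $\tau\in J_j$, the integral of the right side against $dy\,\tilde P(X_r\in dx)$ is $O\{(\theta\theta')^{-3/2}\}$. Indeed, $X_r$ has a uniformly bounded density if $r\ge t_*/2$, and otherwise $\theta\ge t_*/2$.

Since $\theta+\theta'$ is bounded below, Minkowski's inequality gives
$$\chi(r,t)^{1/2}\lesssim\epsilon h^{s+1}\{\omega(r)+\omega(t)\},\qquad\omega(t)=\int_{J_j}|t-\tau|^{-3/4}d\tau .$$
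By scaling, $\omega(t)=h^{1/2}\omega_0\{(t-t_j)/h^2\}$ for a fixed bounded function $\omega_0$ that decays like $|t|^{-3/4}$. Hence $\int\omega^2\lesssim h^3$. Also $\omega(0)^2\lesssim h^4$.

Averaging over the entry time, the divergence for the whole sample is $O(n\epsilon^2h^{2s+5})$. With $h=h_2$ and small $\epsilon$, it is below $(\log N)/16$. This proves (ii). ∎

### S.3.6 Proof of Corollary 2

With probability tending to one, the fitted coefficients are bounded and measurable on $\mathcal J\times[-M,M]$, and $\hat a\ge1/(2K)$ there. Extend them by $\hat\sigma=1$ and $\hat b=0$ elsewhere. The fitted equation then has a weak solution (Krylov 1980, Section 2.6), and the true equation has a strong solution driven by the same Brownian motion.

The true coefficients are Lipschitz in $x$ on this rectangle. Let $e(t)=E(\sup_{r\le t\wedge\tau}|\hat X_r-X_r|^2\mid\text{data})$. Doob's inequality gives
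$$e(t)\lesssim\|\hat b-b\|_\infty^2+\|\hat\sigma-\sigma\|_\infty^2+\int_{t_*}^te(r)\,dr .$$
Gronwall's inequality and Theorem 3(i) complete the proof. ∎
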